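\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,a4wide}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}

\title{A Short Proof of High-probability Convergence for\\ Nonlinear SGD with Symmetric Heavy-tailed Noise}
\author{Claude}
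\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{source} studied stochastic gradient descent (SGD) with a bounded nonlinearity, such as sign, clipping or normalization, under symmetric noise. Their main theorem bounds the squared error of the last iterate on a smooth, strongly convex cost by $\mathcal{O}(t^{-\zeta}\log(e/\beta))$, with probability $1-\beta$. We give a short, self-contained proof with the same exponent and the same constant. The three lemmas that the original proof takes from earlier work are replaced by a direct argument based on the monotonicity of the nonlinearity. The induction over moment generating functions is replaced by one inequality, $\E_t Z_{t+1}\le Z_t^{1-\theta/(t+2)}$. Their other two theorems follow in a few lines. We also show that, for nonlinearities like sign, the hypothesis that the noise density is positive at zero must be read quantitatively, since the theorem is false under the pointwise reading.
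\end{abstract}

\section{Introduction}

A streaming learner sees one sample at a time and aims to solve
\begin{equation}\label{eq:problem}
\min_{\bx\in\R^d}\ \big\{f(\bx)\triangleq\E_\omega[\ell(\bx;\omega)]\big\}.
\end{equation}
When the sample gradients have heavy tails, a common remedy is to pass each of them through a bounded map $\bPsi$ before taking a step. The steps are then bounded, but they are also biased. An analysis must therefore do two things. It must show that the average step is still a descent direction, which we call the \emph{drift bound}, and it must turn this drift into a tail bound.

\citet{source} did both for symmetric noise and a large class of maps $\bPsi$. Their main result, Theorem~3, concerns the last iterate for strongly convex costs. Their Theorems~1 and~2 concern non-convex costs and averaged iterates. This paper simplifies both halves of the proof of Theorem~3, as summarized in Table~\ref{tab:comp}. Our three theorems are numbered like theirs.

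\begin{table}[ht]
\centering\small
\caption{Ingredients of the last-iterate theorem. Lemma numbers in the middle column are those of \citet{source}.}\label{tab:comp}
\begin{tabular}{p{2.6cm}p{6.5cm}p{4.8cm}}
\toprule
Step & \citet{source} & This paper\\
\midrule
Drift, component-wise & Lemma 3.2, quoted from \citet{polyak}; Lemma C.2, whose proof is deferred to \citet{jakovetic} & Fatou's lemma, or a one-line bound at a jump\\[3pt]
Drift, joint & Lemma C.3, an integral estimate over a cone quoted from \citet{jakovetic}; Lemma C.4 & One identity and the Cauchy--Schwarz inequality\\[3pt]
Tail bound & Induction on the moment generating function (MGF) over an interval of parameters & One sequence of expectations and Jensen's inequality\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Literature review.} For clipped SGD under moment conditions, see, e.g., \citet{sadiev} and, for the last iterate, \citet{liu2026}. The use of symmetry in place of moments goes back to \citet{polyak}. \citet[Theorem~2]{chen2020} proved a drift bound for clipping under symmetric noise. \citet{jakovetic} introduced the general framework used here and obtained mean-square rates. Pairing the noise $\bz$ with $-\bz$, as we do, is an idea from these works.

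Among later papers, \citet{unified} remove the first-moment assumption and give a drift bound common to both families of nonlinearities, again with a last-iterate rate $\mathcal{O}(t^{-\zeta})$. \citet{ldp} obtain large deviation bounds and better mean-square rates. \citet{sharp} improve the non-convex high-probability rate to $\widetilde{\mathcal{O}}(t^{-1/2})$.

The closest works are \citet{source} and \citet{unified}, which contain the only proofs of the last-iterate theorem that we know. We keep their split of a step into its mean and a bounded noise, and their deterministic bound on the gradients. The tail argument of \citet{source} follows \citet{harvey}. Ours combines two other known devices. One is to absorb the noise term into the drift \citep{liu2023,sharp}. The other is to follow a single exponential moment with a time-dependent parameter and to close its recursion by Jensen's inequality \citep[e.g.,][]{chen2023}. Identity~\eqref{eq:radial} is the usual way of checking that a radial map is monotone, familiar from the $p$-Laplacian. We have not seen it used, together with the reflection in~\eqref{eq:reflect}, to bound the drift.

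\paragraph{Contributions.}
\begin{itemize}
\item We prove the last-iterate theorem from textbook facts alone. The whole proof consists of inequalities~\eqref{eq:step} and~\eqref{eq:growth}, Lemma~\ref{lm:drift}, and the argument for Theorem~\ref{thm:main} in Subsection~\ref{sec:cvx}. It needs no moment of the noise, and it recovers the explicit drift constants of \citet{source}.
\item We derive their non-convex and averaged-iterate theorems from the same ingredients, with the same constants.
\item We correct one hypothesis. If a component-wise or one-dimensional nonlinearity jumps at zero, pointwise positivity of the density is not enough (Example~\ref{ex:counter}). We add a mild condition in this case only.
\end{itemize}

\paragraph{Paper organization.} Section~\ref{sec:framework} recalls the method and Section~\ref{sec:main} proves the three theorems. Section~\ref{sec:study} compares constants and gives the counterexample; no proof depends on it. Section~\ref{sec:conclusion} concludes. The Appendix lists the textbook facts and proves Lemma~\ref{lm:drift}.

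\paragraph{Notation.} Vectors are bold, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean. We write $\E[X;A]$ for $\E[X\mathbf{1}_A]$, and $\E_t$ for expectation given the noise of steps $0,\dots,t-1$. We set $1/0=\infty$.

\section{Framework}\label{sec:framework}

Starting from a deterministic $\bx^{(0)}$, nonlinear SGD for~\eqref{eq:problem} iterates
\begin{equation}\label{eq:update}
\bx^{(t+1)}=\bx^{(t)}-\alpha_t\bPsi\big(\bg^{(t)}+\bz^{(t)}\big),\qquad
\bg^{(t)}\triangleq\nabla f(\bx^{(t)}),\qquad \alpha_t=\frac{a}{(t+2)^\delta}.
\end{equation}
Here $\bz^{(t)}$ is the gradient noise. Throughout, $a>0$ and $\delta\in(1/2,1)$ are arbitrary.

\begin{assump}\label{as:nonlin}
The map $\bPsi$ is of one of two types.
\begin{enumerate}
\item \emph{Component-wise:} $\bPsi(\bx)=(\calN_1(x_1),\dots,\calN_1(x_d))$. The function $\calN_1$ is odd, non-decreasing and piecewise differentiable, with $|\calN_1|\le C_1$. It is either discontinuous at zero or strictly increasing near zero.
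\item \emph{Joint:} $\bPsi(\bx)=\bx\,\calN_2(\|\bx\|)$ and $\bPsi(\mathbf 0)=\mathbf 0$. On $(0,\infty)$, the function $\calN_2$ is positive and non-increasing, while $r\calN_2(r)$ is non-decreasing and at most $C_2$.
\end{enumerate}
\end{assump}

This is the class of \citet{source}. It contains sign, quantization, normalization and both kinds of clipping. Every such map is odd and satisfies $\|\bPsi\|\le C$, with $C=C_1\sqrt d$ or $C=C_2$. We call $\bPsi$ \emph{scalar} if it is component-wise or if $d=1$. A scalar map applies one odd, non-decreasing function $\psi$ to each coordinate, namely $\psi=\calN_1$ or $\psi(x)=x\calN_2(|x|)$.

\section{Main Results}\label{sec:main}

Subsection~\ref{sec:prelim} collects the assumptions and the ingredients. Subsections~\ref{sec:nonconvex} and~\ref{sec:cvx} apply them. A reader interested only in the main theorem can skip Subsection~\ref{sec:nonconvex}.

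\subsection{Preliminaries}\label{sec:prelim}

\begin{assump}\label{as:smooth}
The cost $f$ has a finite infimum $f^\star$, a stationary point, and an $L$-Lipschitz gradient.
\end{assump}

\begin{assump}\label{as:cvx}
The cost $f$ is $\mu$-strongly convex. Its minimizer is denoted by $\bx^\star$.
\end{assump}

\begin{assump}\label{as:noise}
The vectors $\bz^{(t)}$ are independent copies of a vector $\bz$ whose density $p$ is even, and positive on a ball $\{\|\bz\|\le B_0\}$ with $B_0>0$. If $\bPsi$ is scalar and $\psi$ jumps at zero, we also require positivity at zero in the sense that
\begin{equation}\label{eq:positive}
\liminf_{r\downarrow0}\ \Prob(|z_i|<r)/r>0,\qquad i=1,\dots,d.
\end{equation}
\end{assump}

Let $\bPhi(\bg)\triangleq\E\bPsi(\bg+\bz)$, and define the drift $D(\bg)\triangleq\langle\bPhi(\bg),\bg\rangle$. For scalar $\bPsi$, the $i$-th coordinate of $\bPhi(\bg)$ is $\phi_i(g_i)$, where $\phi_i(r)\triangleq\E\psi(r+z_i)$.

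\begin{remark}
Condition~\eqref{eq:positive} holds whenever $p$ is bounded away from zero near the origin, for instance when $p$ is continuous there. \citet{source} do not state it, but their main theorem is false if it is simply dropped (Example~\ref{ex:counter}). We use it only to get $\liminf_{r\downarrow0}\phi_i(r)/r>0$, and for sign the two conditions coincide. Their proof relies on the stronger statement $\phi_i'(0)>0$, so our argument applies wherever theirs does.
\end{remark}

Let $\be^{(t)}\triangleq\bPhi(\bg^{(t)})-\bPsi(\bg^{(t)}+\bz^{(t)})$. As in \citet{source}, $N>0$ denotes any constant with $\E_t\exp\langle\bv,\be^{(t)}\rangle\le\exp(N\|\bv\|^2)$ for all $t$ and $\bv$. By Hoeffding's lemma (Fact~\ref{f:hoeffding}), $N=C^2/2$ is one such constant.

Put $F_t\triangleq f(\bx^{(t)})-f^\star$. Smoothness gives $F_{t+1}\le F_t-\alpha_tD(\bg^{(t)})+\alpha_t\langle\bg^{(t)},\be^{(t)}\rangle+\alpha_t^2LC^2/2$. Hence, for every $w\ge0$,
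\begin{equation}\label{eq:step}
\log\E_t e^{wF_{t+1}}\le wF_t-w\alpha_tD(\bg^{(t)})+w\alpha_t^2\big(wN\|\bg^{(t)}\|^2+LC^2/2\big).
\end{equation}
Next, let $\rho$ be the distance from $\bx^{(0)}$ to the set of stationary points, and let $A_t\triangleq\sum_{k<t}\alpha_k\le a(t+2)^{1-\delta}/(1-\delta)$. Step $k$ has length at most $C\alpha_k$, so
\begin{equation}\label{eq:growth}
\|\bg^{(t)}\|\le L(\rho+CA_t)\le G\,(t+2)^{1-\delta},\qquad G\triangleq\frac{L(\rho+aC)}{1-\delta}.
\end{equation}
The last ingredient is the drift bound, proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lm:drift}
Under Assumptions~\ref{as:nonlin} and~\ref{as:noise}, there are $c,\xi>0$ and $b\ge0$ such that
\[
D(\bg)\ge h(\|\bg\|)\quad\text{for all }\bg\in\R^d,\qquad\text{where}\quad h(r)\triangleq\frac{c\,r^2}{\max\{\xi,\,b+r\}}.
\]
The constants can be chosen as follows.
\begin{enumerate}
\item If $\bPsi$ is scalar, there are $\eta,\xi>0$ with $\phi_i(r)\ge\eta r$ for all $i$ and all $r\in[0,\xi]$. For any such pair, take $c=\eta\xi$ and $b=0$. Then $h(r)=\eta\min\{\xi r,r^2\}$.
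\item If $\bPsi$ is joint and $d\ge2$, take $c=\sigma\calN_2(1)$, $\xi=1$ and $b=B_0$, where
\[
\sigma\triangleq\min_{\|\bv\|=1}\E\big[\sin^2\angle(\bv,\bz);\ \|\bz\|\le B_0\big].
\]
\end{enumerate}
\end{lemma}

For component-wise maps, \citet{source} work with $\eta=\phi'(0)/2$, where $\phi'(0)=\min_i\phi_i'(0)$. Their $\xi$ is chosen so that $(\eta,\xi)$ is a pair as in part~1.

\subsection{Non-convex Costs}\label{sec:nonconvex}

For $t\ge1$, let $\widetilde\alpha_k\triangleq\alpha_k/A_t$ and $\tau_t\triangleq(t+2)^{1-\delta}-2^{1-\delta}$. Comparison with an integral gives $A_t\ge a\tau_t/(1-\delta)$.

\begin{theorem}\label{thm:nonconvex}
Suppose Assumptions~\ref{as:nonlin}, \ref{as:smooth} and~\ref{as:noise} hold and $\delta\in(3/4,1)$. For each $t\ge1$ and $\beta\in(0,1)$, with probability at least $1-\beta$ we have $\sum_{k<t}\widetilde\alpha_k h(\|\bg^{(k)}\|)\le R/\tau_t$, where
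\[
R\triangleq(1-\delta)\left[\frac{F_0+\log(1/\beta)}{a}+\frac{a(LC^2/2+2NL^2\rho^2)}{2\delta-1}+\frac{2a^3NL^2C^2}{(1-\delta)^2(4\delta-3)}\right].
\]
\end{theorem}

\begin{remark}
For component-wise maps, $h(r)\ge\eta\min\{\xi r/\sqrt d,\,r^2/d\}$. With $\eta=\phi'(0)/2$ we obtain Theorem~1 of \citet{source}, whose constant is $R/\eta$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:nonconvex}]
By~\eqref{eq:step} with $w=1$, the process
\[
\exp\Big(F_t+\sum_{k<t}\big[\alpha_kD(\bg^{(k)})-\alpha_k^2\big(N\|\bg^{(k)}\|^2+LC^2/2\big)\big]\Big)
\]
is a supermartingale that starts at $e^{F_0}$. Markov's inequality, $F_t\ge0$ and~\eqref{eq:growth} show that, with probability at least $1-\beta$,
\[
\sum_{k<t}\alpha_kD(\bg^{(k)})\le F_0+\log(1/\beta)+\sum_{k<t}\alpha_k^2\big(LC^2/2+2NL^2\rho^2+2NL^2C^2A_k^2\big).
\]
Use $\sum_{k\ge0}(k+2)^{-q}\le1/(q-1)$ with $q=2\delta$ and $q=4\delta-2$, divide by $A_t$, and apply Lemma~\ref{lm:drift}.
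\end{proof}

\subsection{Strongly Convex Costs}\label{sec:cvx}

The Huber function $H_u(r)$ equals $r^2/2$ for $0\le r\le u$ and $ur-u^2/2$ for $r>u$. It is convex, non-decreasing and at most $\min\{ur,r^2\}$. Since $\|\bg^{(k)}\|\ge\mu\|\bx^{(k)}-\bx^\star\|$, for component-wise maps we have
\[
h(\|\bg^{(k)}\|)\ge\frac{\eta\mu^2}{d}\,H_{\xi\sqrt d/\mu}\big(\|\bx^{(k)}-\bx^\star\|\big).
\]
The right side is convex in $\bx^{(k)}$. As in \citet{source}, Jensen's inequality now turns Theorem~\ref{thm:nonconvex} into a bound for $\widehat\bx^{(t)}\triangleq\sum_{k<t}\widetilde\alpha_k\bx^{(k)}$.

\begin{theorem}
Suppose Assumptions~\ref{as:nonlin}--\ref{as:noise} hold, $\bPsi$ is component-wise and $\delta\in(3/4,1)$. For each $t\ge1$ and $\beta\in(0,1)$, with probability at least $1-\beta$ we have $H_{\xi\sqrt d/\mu}(\|\widehat\bx^{(t)}-\bx^\star\|)\le dR/(\eta\mu^2\tau_t)$.
\end{theorem}

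We turn to the last iterate. Call $\gamma>0$ \emph{admissible} if $a\mu\gamma\le2$ and, almost surely,
\begin{equation}\label{eq:gamma}
D(\bg^{(t)})\ge\gamma\,(t+2)^{\delta-1}\|\bg^{(t)}\|^2\qquad\text{for all }t\ge0.
\end{equation}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:nonlin}--\ref{as:noise} hold. Then $\gamma_0\triangleq c/\max\{\xi,b+G\}$ is admissible. For every admissible $\gamma$, every $t\ge0$ and every $\beta\in(0,1)$, with probability at least $1-\beta$,
\[
\|\bx^{(t+1)}-\bx^\star\|^2\le\frac{2\log(e/\beta)}{\mu B\,(t+2)^\zeta},
\]
where
\[
\zeta=\min\Big\{2\delta-1,\ \frac{a\mu\gamma}{2}\Big\},\qquad
B=\min\Big\{\frac1{F_0},\ \frac{\mu\gamma}{aL(2N+C^2/2)}\Big\}.
\]
\end{theorem}

\begin{remark}
These are the $\zeta$ and $B$ of \citet[Theorem~3]{source}, where $\gamma$ is likewise a constant satisfying~\eqref{eq:gamma}. Subsection~\ref{sec:rate} checks that their explicit values of $\gamma$ are admissible.
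\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lm:drift} and~\eqref{eq:growth} give~\eqref{eq:gamma} for $\gamma_0$. Letting $\|\bg\|\to\infty$ in $h(\|\bg\|)\le D(\bg)\le C\|\bg\|$ gives $c\le C$. Thus $a\mu\gamma_0\le a\mu C/G\le1$, and $\gamma_0$ is admissible.

Now fix an admissible $\gamma$, and set
\[
w_t\triangleq B(t+1)^\zeta,\qquad Z_t\triangleq\exp(w_tF_t-1),\qquad\theta\triangleq a^2BLC^2/2.
\]
We show that $\E Z_t\le1$ for all $t$. The definition of $B$ and $\mu\le L$ give $2\mu a^2BN+\theta\le a\mu\gamma$. Therefore $\theta\le2$ and
\begin{equation}\label{eq:budget}
2\mu(a\gamma-a^2BN)\ge a\mu\gamma+\theta\ge2\zeta+\theta.
\end{equation}
Write $s=t+2$. Since $\zeta\le2\delta-1$, we have $w_{t+1}\alpha_t^2\le a^2B/s$. Since $0<\zeta\le1$, we have $1\le w_{t+1}/w_t\le1+\zeta/(s-1)\le1+2\zeta/s$. Hence
\begin{align*}
\log\E_t e^{w_{t+1}F_{t+1}}
&\le w_{t+1}F_t-\frac{a\gamma-a^2BN}{s}\,w_{t+1}\|\bg^{(t)}\|^2+\frac\theta s\\
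&\le\Big(1+\frac{2\zeta}{s}\Big)w_tF_t-\frac{2\zeta+\theta}{s}\,w_tF_t+\frac\theta s
\ =\ 1+\Big(1-\frac\theta s\Big)(w_tF_t-1).
\end{align*}
The first line uses~\eqref{eq:step} and~\eqref{eq:gamma}. The second uses $\|\bg^{(t)}\|^2\ge2\mu F_t$ and~\eqref{eq:budget}. In other words,
\[
\E_tZ_{t+1}\le Z_t^{\,1-\theta/s}.
\]
The exponent lies in $[0,1]$, so Jensen's inequality gives $\E Z_{t+1}\le(\E Z_t)^{1-\theta/s}$. As $Z_0=e^{BF_0-1}\le1$, it follows that $\E Z_t\le1$ for all $t$. By Markov's inequality, $w_{t+1}F_{t+1}\le\log(e/\beta)$ with probability at least $1-\beta$. Finally, $\|\bx^{(t+1)}-\bx^\star\|^2\le2F_{t+1}/\mu$.
\end{proof}

\section{Analytical Study}\label{sec:study}

This section compares Theorem~\ref{thm:main} with the original statement, first in its constants and then in its hypotheses.

\subsection{Rate \texorpdfstring{$\zeta$}{zeta}}\label{sec:rate}

In our notation, \citet[Appendix~D]{source} use the values
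\[
\gamma_{\rm comp}=\frac{\phi'(0)\,\xi}{2G},\qquad
\gamma_{\rm joint}=\frac{2(1-\kappa)\lambda(\kappa)\calN_2(1)}{G+B_0/(1-\delta)}.
\]
Here $\kappa\in(0,1)$, and $\lambda(\kappa)>0$ is a lower bound, uniform in $\bv\ne\mathbf 0$, on the probability that $\cos\angle(\bv,\bz)\in[0,\kappa]$ and $\|\bz\|\le B_0$. Such a bound exists only for $d\ge2$. Both values are derived under the normalization $G(t+2)^{1-\delta}\ge\xi$ for all $t$. For joint maps, where $\xi=1$, it is stated in the proof of their Lemma~C.4. For component-wise maps it is implicit in their Lemma~C.2. Our $\gamma_0$ does not need it.

Under this normalization, Lemma~\ref{lm:drift} and~\eqref{eq:growth} show that every positive $\gamma\le c/(b+G)$ satisfies~\eqref{eq:gamma}. Such a $\gamma$ is admissible, because $a\mu c/G\le1$. In the component-wise case, $c/(b+G)=\gamma_{\rm comp}$. In the joint case, restricting the expectation that defines $\sigma$ to $|\cos\angle(\bv,\bz)|\le\kappa$ gives $\sigma\ge2(1-\kappa^2)\lambda(\kappa)$, by symmetry. Hence $c/(b+G)\ge(1+\kappa)\gamma_{\rm joint}$. So Theorem~\ref{thm:main} holds with both of their values.

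\subsection{Positivity at Zero}

The value of a density at one point says nothing about the law. The next example uses this to show that~\eqref{eq:positive} cannot be dropped.

\begin{example}\label{ex:counter}
Let $d=1$, $f(x)=x^2/2$ and $\psi=\operatorname{sign}$. Let $p(z)=e^{1-1/|z|}/(2z^2)$ for $0<|z|\le1$, with $p(0)=1$ and $p=0$ elsewhere. This noise is bounded and symmetric, and $p>0$ on $[-1,1]$. All the assumptions of \citet{source} therefore hold as written. We claim that the bound of Theorem~\ref{thm:main} fails for every $B,\zeta>0$.

Suppose it holds. Integrating the tail gives $\E|x^{(t)}|^q=\mathcal{O}(t^{-q\zeta/2})$ for every $q>0$. Also, $|\Phi(x)|=\min\{1,e^{1-1/|x|}\}$ is at most a constant times $|x|^q$, for every $q>0$. Thus $\E|x^{(t)}|\to0$ and $\sum_k\E|\Phi(x^{(k)})|<\infty$. By the conditional Jensen inequality, $\E|x^{(k+1)}|\ge\E|x^{(k)}|-\alpha_k\E|\Phi(x^{(k)})|$. Summing over $k\ge t$ gives
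\[
\E|x^{(t)}|\le\alpha_t\sum_{k\ge t}\E|\Phi(x^{(k)})|=o(\alpha_t).
\]
But $|x^{(t)}|+|x^{(t+1)}|\ge|x^{(t+1)}-x^{(t)}|=\alpha_t$ almost surely, a contradiction.
\end{example}

\section{Conclusion}\label{sec:conclusion}

The high-probability bounds of \citet{source} rest on two elementary observations. An odd monotone map has a drift that, under symmetric noise, is the mean of a non-negative quantity, so a lower bound can be read off from the noise near the origin. Given this drift, a single exponential moment of the rescaled optimality gap never exceeds $e$. These observations give the last-iterate theorem with its original constants, and the same drift bound gives the other two theorems.

\appendix

\section{Useful Facts}

Besides Fatou's lemma and the inequalities of Cauchy--Schwarz, Jensen and Markov, we use the following standard facts.

\begin{fact}[{\citealp[Section~2.1]{nesterov}}]
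If $\nabla f$ is $L$-Lipschitz, then $f(\by)\le f(\bx)+\langle\nabla f(\bx),\by-\bx\rangle+\frac L2\|\by-\bx\|^2$. If $f$ is also $\mu$-strongly convex, then $\mu\le L$ and $\mu^2\|\bx-\bx^\star\|^2\le2\mu(f(\bx)-f^\star)\le\|\nabla f(\bx)\|^2$.
\end{fact}

\begin{fact}[\citealp{hoeffding}]\label{f:hoeffding}
If a real random variable $X$ satisfies $|X|\le M$, then $\E e^{X-\E X}\le e^{M^2/2}$.
\end{fact}

\begin{fact}[{\citealp[Chapter~7]{rudin}}]\label{f:ftc}
A non-decreasing function $\psi$ is differentiable almost everywhere. If it is Lipschitz on $[x,y]$, or differentiable at every point of $[x,y]$, then $\psi(y)-\psi(x)=\int_x^y\psi'$.
\end{fact}

\section{Missing Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lm:drift}]
Since $\bPsi$ is odd and $\bz$ is symmetric,
\begin{equation}\label{eq:sym}
2\bPhi(\bg)=\E\big[\bPsi(\bz+\bg)-\bPsi(\bz-\bg)\big].
\end{equation}

\emph{1. Scalar maps.} Each $\phi_i$ is odd and non-decreasing. For $r>0$, \eqref{eq:sym} reads $2\phi_i(r)=\E[\psi(z_i+r)-\psi(z_i-r)]$, and the integrand is non-negative. To find $\eta$ and $\xi$, it suffices to show that $\liminf_{r\downarrow0}\phi_i(r)/r>0$.

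If $\psi$ jumps at zero, then $\phi_i(r)\ge\psi(0+)\,\Prob(|z_i|<r)$, and~\eqref{eq:positive} applies.

Otherwise, $(0,B_0)$ contains a compact interval on which $\psi$ is non-constant and either differentiable or Lipschitz. For $\psi=\calN_1$ this is immediate from Assumption~\ref{as:nonlin}. For $\psi(x)=x\calN_2(|x|)$ it follows from $\psi(x)>0=\psi(0+)$ and $0\le\psi(y)-\psi(x)\le\calN_2(x)(y-x)$, for $0<x<y$. By Fact~\ref{f:ftc}, $\psi'>0$ on a subset of $(0,B_0)$ of positive measure. The density of $z_i$ is positive on $(0,B_0)$, so Fatou's lemma gives $\liminf_{r\downarrow0}\phi_i(r)/r\ge\E\psi'(z_i)>0$.

Given any pair $\eta,\xi$ as in the lemma, monotonicity yields $\phi_i(r)\ge\eta\min\{r,\xi\}$ for all $r\ge0$. Therefore
\[
D(\bg)=\sum_i|g_i|\,\phi_i(|g_i|)\ge\sum_i\frac{\eta\xi\,g_i^2}{\max\{\xi,|g_i|\}}\ge\frac{\eta\xi\,\|\bg\|^2}{\max\{\xi,\|\bg\|\}}.
\]

\emph{2. Joint maps, $d\ge2$.} Put $\bu=\bz+\bg$ and $\bv=\bz-\bg$. Almost surely, $\bz$, $\bu$ and $\bv$ are non-zero. With $m=\calN_2(\|\bu\|)$ and $n=\calN_2(\|\bv\|)$, \eqref{eq:sym} shows that $4D(\bg)$ is the mean of
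\begin{equation}\label{eq:radial}
\langle m\bu-n\bv,\bu-\bv\rangle=\big(m\|\bu\|-n\|\bv\|\big)\big(\|\bu\|-\|\bv\|\big)+(m+n)\big(\|\bu\|\|\bv\|-\langle\bu,\bv\rangle\big).
\end{equation}
The first term is non-negative, because $r\calN_2(r)$ is non-decreasing. For the second, let $\bg_\perp$ be the component of $\bg$ orthogonal to $\bz$. The reflection of $\bv$ in the line $\R\bz$ is $\bv+2\bg_\perp$, and it has norm $\|\bv\|$. By Cauchy--Schwarz,
\begin{equation}\label{eq:reflect}
\|\bu\|\|\bv\|\ge\langle\bu,\bv+2\bg_\perp\rangle=\langle\bu,\bv\rangle+2\|\bg_\perp\|^2.
\end{equation}
So~\eqref{eq:radial} is at least $2(m+n)\|\bg_\perp\|^2$. When $\|\bz\|\le B_0$, both $m$ and $n$ are at least $\calN_2(B_0+\|\bg\|)$. Moreover, Assumption~\ref{as:nonlin} gives $\calN_2(r)\ge\calN_2(1)/\max\{1,r\}$. Hence
\[
D(\bg)\ge\calN_2(B_0+\|\bg\|)\,\E\big[\|\bg_\perp\|^2;\ \|\bz\|\le B_0\big]\ge\frac{\sigma\calN_2(1)\,\|\bg\|^2}{\max\{1,\,B_0+\|\bg\|\}}.
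\]
The expectation here is a quadratic form in $\bg$ with smallest eigenvalue $\sigma$. It is positive definite, because $\Prob(\|\bz\|\le B_0)>0$ and every line has probability zero. Thus $\sigma>0$.
\end{proof}

\end{document}
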